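# Nearly Tight Bounds for Linear Masters in On-Line Regression with Any Convex Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear master for on-line regression commits to a weight vector before it sees the instance, as Gradient Descent and Exponentiated Gradient do. We study the least regret that such a master can guarantee over $T$ trials with $N\ge3$ inputs, against weight vectors of norm at most $U$. For every convex loss we give a formula for this regret that is accurate up to a constant factor in $U$ and a logarithmic factor in the value. It holds for the Euclidean norm and for the 1-norm. In the Euclidean case it also determines, to the same accuracy, the statistical minimax rate of estimators with values in the ball. For the absolute loss with bounded outcomes and $U$ above a constant, the regret is $\min\{T,\,U\sqrt T,\,N^{1/4}\sqrt{UT}\}$ up to the logarithm. For the square loss with bounded outcomes, the Euclidean norm and $U\ge1$, we find both the regret and the statistical rate up to constants. Finally, for every nonnegative continuous loss, convex or not, we find the exact trade-off among the coefficients of dimension-free Euclidean regression bounds. A rescaled implicit form of Gradient Descent is optimal for this trade-off.

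## 1. INTRODUCTION

Cesa-Bianchi [7] analyzed Gradient Descent (GD) and Exponentiated Gradient (EG) for general convex losses, in a game where the master chooses its weights before the instance is revealed. We call such masters *linear*. His bounds have order $UZ\sqrt T$, where $Z$ bounds the derivative of the loss, and they improve for special pairs of loss and transfer functions. He also pointed out that Vovk [22] obtains much stronger square loss bounds with a master that is not linear.

This leaves three questions. What is the best bound that a linear master can have for a given loss? How much does linearity cost? Which pairs of loss and transfer functions admit regression bounds at all?

Sharp answers to the first question are known when the environment may choose among all Lipschitz, or all strongly convex, functions [2]. For a fixed regression loss, even standard cases have had polynomial gaps. For logistic regression, Hazan, Koren, and Levy [13] proved a lower bound of order $\sqrt{UT}$ when $T$ is not exponential in $U$, against the upper bound $U\sqrt T$. For the square loss with bounded outcomes and $n$ independent examples, Shamir's lower bound [19] has order $(N+U^2)/n$ for large $n$, against the upper bound $NU^2/n$ [16].

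Our main result, Theorem 4, treats all convex losses at once. It assumes no smoothness, curvature, or bound on the derivative. It reduces the $T$-trial game in $N$ dimensions to a min–max expression in which the master chooses one real number and the environment chooses an outcome and three real numbers. The reduction needs $N\ge3$, and it loses a logarithmic factor and a constant factor in $U$.

For instances in the Euclidean unit ball and outcomes in $[-1,1]$, we obtain the middle column of the following table. Logarithmic factors are omitted and $U$ exceeds a constant. The last row assumes outcomes in $[0,1]$ and $U\ge33\ln(eT)$.

| Loss | Regret of the best linear master | Known bound for unrestricted masters |
|---|---|---|
| square | $\min\{T,\ U\sqrt T,\ NU^2\}$ | $N$ |
| absolute | $\min\{T,\ U\sqrt T,\ N^{1/4}\sqrt{UT}\}$ | $\sqrt{NT}$ |
| entropic, logistic transfer | $\min\{T,\ U\sqrt T,\ N^{1/4}\sqrt{UT}\}$ | $N$ |

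These results are in Section 3. In Section 4 we drop convexity and answer the third question exactly for Euclidean bounds that do not depend on $N$. As a consequence, two of the bounds stated for GD in [7] fail for every linear master. In Section 5 we show that the formula of Theorem 4 also governs learning from independent examples. We make no claims about running time.

## 2. THE PREDICTION GAME

A loss is a function $\ell:Y\times\mathbb R\to\mathbb R$, where $Y$ is any set of outcomes. A pair consisting of a loss $L$ and a transfer function $\phi$, in the sense of [7], is represented by $\ell(y,u)=L(y,\phi(u))$. We call $\ell$ convex if every $\ell(y,\cdot)$ is convex.

We consider two settings. In the *Euclidean setting*, that of GD, $\|w\|=\|w\|_2$ and instances satisfy $\|x\|_2\le1$. In the *1-norm setting*, that of EG with signed weights [15], $\|w\|=\|w\|_1$ and $\|x\|_\infty\le1$. Any other bound on the instances can be absorbed into $U$.

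In trial $t$ a linear master chooses $\hat w_t\in\mathbb R^N$ as a function of the earlier trials. The environment then chooses $(x_t,y_t)$, and the master suffers $\ell(y_t,\hat w_t\cdot x_t)$. We write $L^T(A)$ for the total loss of master $A$ and $L^T(w)$ for that of a fixed vector $w$. The minimax regret is

$$\mathrm{Reg}(N,U,T)=\inf_A\ \sup_{(x_t,y_t)_{t\le T}}\Big(L^T(A)-\min_{\|w\|\le U}L^T(w)\Big).$$

The master knows $U$ and $T$, and its own weights may have any norm. The letters $C,C_0,C_1$ denote positive absolute constants, and $\asymp$ means equality up to such constants. We put $\Lambda=\ln(eT)$ in the Euclidean setting and $\Lambda=\ln(NT)$ in the 1-norm setting.

A *test* is a tuple $\tau=(y,u,v,\beta)$ with $y\in Y$ and $0\le\beta\le1$, such that $u$, $u+v$ and, unless $\beta=1$, also $u-v$ lie in $[-U,U]$. Its *value* and its *price* are

$$\bar\ell(\tau)=\frac{1+\beta}2\,\ell(y,u+v)+\frac{1-\beta}2\,\ell(y,u-v),\qquad \kappa(\tau)=\beta^2\Big(\frac{v^2}{U^2}+\frac1N\Big).$$

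Our formula is

$$\rho(N,U,T)=\inf_{m\in\mathbb R}\ \sup_\tau\ \frac{\ell(y,mu)-\bar\ell(\tau)}{\kappa(\tau)+1/T}.\tag{1}$$

The test with $u=v=0$ shows that $\rho\ge0$.

The meaning of (1) is as follows. One input variable places the reference prediction at an offset $u$. Since the master's weight on this variable is fixed in advance, the master can only respond with $mu$, where $m$ does not depend on $u$. A second variable is shown with random signs in about $1/\beta^2$ trials. In hindsight, the reference predictor can then move by $\pm v$ with a bias $\beta$ in the favorable direction. Each such trial uses a fraction of about $\beta^2v^2/U^2$ of the squared norm, $\beta^2/N$ of the variables, and $1/T$ of the time.

We now describe the master for the upper bound. In the Euclidean setting let $\Psi(w)=\|w\|_2^2$. In the 1-norm setting let $\Psi(w)=e^2(\ln N)\|w\|_p^2$ with $p=1+1/\ln N$. In both settings,

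$$w\mapsto\Psi(w)-(w\cdot x)^2\ \text{ is convex for every instance }x.\tag{2}$$

For the 1-norm this holds because $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ when $1<p\le2$ [4], and $\|\cdot\|_1\le e\|\cdot\|_p$.

Given a ball $K$ and parameters $m,\eta,b$, the *Shrunk Exponential Weights* master (SEW) uses

$$P_t(w)=\frac1{Z_t}\exp\Big(-\eta b\Psi(w)-\eta\sum_{s<t}\ell(y_s,w\cdot x_s)\Big),\qquad \hat w_t=m\int_Kw\,P_t(w)\,dw,\tag{3}$$

where $Z_t$ makes $P_t$ a probability density on $K$. With $m=1$ this is the continuous exponential weights algorithm [12, 14]. The factor $m$ will be the only change needed.

## 3. LINEAR REGRESSION

In this section $\ell$ is convex and $N\ge3$. We write $D(\cdot\|\cdot)$ for the Kullback–Leibler divergence. The first lemma turns one update of SEW into a test.

**Lemma 1.** *Let $\mu,\nu$ be log-concave densities on $[-U,U]$ with means $u$ and $u+\Delta$. There are $v$ and $\beta$ with*

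$$\beta v=\Delta,\qquad\beta^2\le C_0D(\nu\|\mu),$$

*such that, for every $y$, $\tau=(y,u,v,\beta)$ is a test and $\bar\ell(\tau)\le\mathbb E_\nu\ell(y,\cdot)$.*

*Proof.* In Appendix A. ∎

If $r>\rho(N,U,T)$, then some $m$ satisfies

$$\ell(y,mu)\le\bar\ell(\tau)+r\kappa(\tau)+r/T\quad\text{for all tests }\tau.\tag{4}$$

The next lemma explains why no bound on the growth of the loss has to be assumed.

**Lemma 2.** *Suppose that (4) holds.*

1. *If $m\le1/2$, the master $\hat w_t=0$ has regret at most $(\lceil\log_2T\rceil+4)r$ against all $\|w\|\le U$.*
2. *If $1/2<m\le1$, then $|\ell(y,u)-\ell(y,0)|\le3r$ for all $y$ and all $|u|\le U/2$.*
3. *If $m>1$, then (4) also holds with $m=1$ and with $2r$ in place of $r$.*

*Proof.* Fix $y$, write $f=\ell(y,\cdot)$, and let $|u|\le U$. The tests $(y,u,0,0)$, $(y,0,u,1)$ and $(y,u,-u,1)$ give

$$f(mu)\le f(u)+r/T,\qquad f(0)\le f(u)+3r,\qquad f(mu)\le f(0)+3r.\tag{5}$$

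The last two inequalities prove part 2.

If $m>1$, convexity gives $f(u)+f(-u)\le f(mu)+f(-mu)$. The first inequality of (5), applied to $-u$, then yields $f(u)\le f(mu)+r/T$. This proves part 3.

If $m\le0$, then $0$ lies between $mu$ and $u$, so $f(0)\le f(u)+r/T$. If $0<m\le1/2$, let $k=\lceil\log_2T\rceil$ and $\theta=m^k\le1/T$. By convexity and repeated use of (5),

$$(1+\theta)f(0)\le f(m^{k+1}u)+\theta f(-mu)\le f(u)+(k+1)r/T+\theta\,(f(0)+3r).$$

Hence $f(0)\le f(u)+(k+4)r/T$. Summing over trials proves part 1. ∎

For the lower bound, the environment needs only two tests.

**Lemma 3.** *If $0<r<\rho(N,U,T)$, there are tests $\tau_i=(y_i,u_i,v_i,\beta_i)$, $i=1,2$, and a probability vector $(\pi_1,\pi_2)$ such that, for every real $m$,*

$$\sum_i\pi_i\,\ell(y_i,mu_i)\ \ge\ \sum_i\pi_i\big(\bar\ell(\tau_i)+r\kappa(\tau_i)+r/T\big).\tag{6}$$

*Proof.* Let $g_\tau(m)=\ell(y,mu)-\bar\ell(\tau)-r\kappa(\tau)-r/T$. The sets $\{g_\tau\le0\}$ are closed intervals with empty intersection. As $\rho>0$, some $\ell(y,\cdot)$ is not constant, and the intervals of the two tests $(y,\pm U,0,0)$ have compact intersection. So finitely many of the intervals have empty intersection. By Helly's theorem, two of them do.

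Thus $\max\{g_{\tau_1},g_{\tau_2}\}>0$ everywhere. The convex set $\{(s_1,s_2):s_1\ge g_{\tau_1}(m),\ s_2\ge g_{\tau_2}(m)\text{ for some }m\}$ therefore misses the open negative quadrant. A separating line gives $\pi$. ∎

**Theorem 4.** *For every convex loss, all $N\ge3$, $U>0$ and $T\ge1$, and in both settings,*

$$\tfrac1{16}\,\rho(N,U/11,T)\ \le\ \mathrm{Reg}(N,U,T)\ \le\ C\Lambda\,\rho(N,2U,T).$$

*The upper bound holds even if the master must keep $\|\hat w_t\|\le U$.*

*Proof.* We fix $\rho=\rho(N,U,T)$. We bound the regret from above at radius $U/2$ and from below at radius $11U$.

*Upper bound.* Let $r>\rho$. By Lemma 2, after doubling $r$ if necessary, we may assume that (4) holds with $1/2<m\le1$. Run SEW with this $m$ and with

$$K=\{\|w\|\le U/2\},\qquad b=2r/U^2,\qquad\eta=N/(2C_0r).$$

Consider a trial with $x_t\ne0$. Let $\mu$ and $\nu$ be the densities of $w\cdot x_t$ under $P_t$ and $P_{t+1}$, with means $u$ and $u+\Delta$. The master predicts $mu$.

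Marginals of log-concave functions are log-concave (Prékopa's theorem; see [6]). So $\mu$ and $\nu$ are log-concave and, by (2), $\mu(z)$ is $e^{-\eta bz^2}$ times a log-concave function. Every exponential tilt of such a density has variance at most $1/(2\eta b)$ [6]. Therefore $\ln\mathbb E_\mu e^{\lambda(z-u)}\le\lambda^2/(4\eta b)$ for all $\lambda$, and

$$D(\nu\|\mu)\ge\sup_\lambda\Big(\lambda\Delta-\frac{\lambda^2}{4\eta b}\Big)=\eta b\Delta^2.$$

The test given by Lemma 1 thus satisfies

$$r\kappa(\tau)=\frac{r\Delta^2}{U^2}+\frac{r\beta^2}N\le\frac{D(\nu\|\mu)}\eta.$$

Since $\nu(z)=\mu(z)e^{-\eta\ell(y_t,z)}Z_t/Z_{t+1}$, inequality (4) gives

$$\ell(y_t,\hat w_t\cdot x_t)\le\mathbb E_\nu\ell(y_t,\cdot)+\frac{D(\nu\|\mu)}\eta+\frac rT=\frac1\eta\ln\frac{Z_t}{Z_{t+1}}+\frac rT.\tag{7}$$

The inequality between the outer terms is trivial when $x_t=0$.

Fix $w\in K$. The set $(1-1/T)w+K/T$ lies in $K$ and has volume $T^{-N}\mathrm{vol}(K)$. By convexity and part 2 of Lemma 2, each of its points has total loss at most $L^T(w)+6r$. Also $Z_1\le\mathrm{vol}(K)$. Summing (7), we obtain

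$$L^T(\mathrm{SEW})-L^T(w)\le7r+b\max_K\Psi+\frac N\eta\ln T\le C\Lambda r.$$

*Lower bound.* Let $0<r<\rho$, take the tests of Lemma 3, and write $\bar\ell_i$ and $\kappa_i$ for their values and prices.

There are instances $z_1,\dots,z_{N-1}\in\mathbb R^{N-1}$ such that every system $z_j\cdot w'=h_j$ has a solution with $\|w'\|\le\sqrt2\|h\|_2$. In the Euclidean setting take the standard basis. In the 1-norm setting take the rows of the orthogonal discrete cosine matrix, multiplied by $\sqrt{(N-1)/2}$.

Draw independent types $i_t\sim\pi$ and fair signs $\epsilon_t$. Let $S$ be the first $t$ with $\sum_{s\le t}\kappa_{i_s}\ge1/16$, or $T$ if there is none. Divide the trials of type $i$ up to time $S$ into consecutive blocks of length

$$n_i=\max\{1,\lfloor1/(2\beta_i^2)\rfloor\},$$

with $n_i=T$ if $\beta_i=0$. The last block of a type may be shorter. Number the blocks in order of appearance, and let $v(j)=v_i$ when block $j$ has type $i$.

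A block that is not the last of its type is complete, ends before $S$, and has $n_i\beta_i^2\ge1/4$. Summing over these blocks gives

$$\sum_j\Big(\frac{v(j)^2}{U^2}+\frac1N\Big)<\frac14.\tag{8}$$

There are at most two other blocks, and $|v_i|\le2U$. Hence there are at most $N-1$ blocks in all, and the sum of $v(j)^2$ over all blocks is at most $9U^2$.

If trial $t\le S$ has type $i$ and lies in block $j$, the environment plays the outcome $y_i$ and the instance

$$x_t=\tfrac12\,(u_i/U,\ \epsilon_tz_j)\in\mathbb R\times\mathbb R^{N-1}.$$

After time $S$ it plays $x_t=0$, on which all weight vectors have the same loss.

Given the past, the master's prediction is $mu_i$ plus a term of mean zero, where $2Um$ is its first weight. The event $t\le S$ is determined by the past. By Jensen's inequality and (6), the master's expected loss up to time $S$ is at least

$$\mathbb E\sum_{t\le S}\big(\bar\ell_{i_t}+r\kappa_{i_t}+r/T\big)\ \ge\ \mathbb E\sum_{t\le S}\bar\ell_{i_t}+\frac r{16}.$$

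To construct the reference vector, condition on the types. Consider a block $j$ of type $i$ and length $n\le n_i$. Its majority sign has average correlation $\beta'=\mathbb E|\epsilon_1+\dots+\epsilon_n|/n$ with the signs in the block. We have $\beta'=1$ if $n=1$, and $\beta'\ge1/\sqrt{2n}$ by Khintchine's inequality. So $\beta'\ge\beta_i$. Let $\sigma_j$ be the majority sign with probability $\beta_i/\beta'$, and an independent fair sign otherwise.

Take $w=(2U,w')$, where $z_j\cdot w'=2\sigma_jv(j)$ for each block $j$ and $\|w'\|\le6\sqrt2\,U$. Then $\|w\|\le11U$ and $w\cdot x_t=u_i+\epsilon_t\sigma_jv_i$. The expected loss of $w$ up to time $S$ is exactly $\mathbb E\sum_{t\le S}\bar\ell_{i_t}$. Hence some trial sequence forces regret at least $r/16$. ∎

The sequence in the lower bound does not depend on the master, so randomization does not help. The constant factors in $U$ are harmless when $\rho$ grows polynomially in $U$, as it does below. They do matter when $\rho$ grows exponentially.

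Abernethy et al. [1] express the minimax regret of any convex game exactly, as a supremum over stochastic processes of length $T$. Van Erven et al. [9] relate fast rates to mixability conditions, and (4) is a condition of the same kind. Rakhlin and Sridharan [18] study general losses for masters that see the instance first. Balancing frequent small instances against rare large ones is an idea from the lower bounds of [13, 19]. To our knowledge, formula (1) is new, as is the sufficiency of a single shrinkage factor.

### 3.1. Absolute Loss Bounds

For the absolute loss, GD has regret $U\sqrt T$ [7, Theorem 4]. With bounded outcomes, this is far from optimal once $U$ is much larger than $\sqrt N$. Let

$$\Gamma=\min\{T,\ U\sqrt T,\ N^{1/4}\sqrt{UT}\}.$$

**Corollary 5.** *Let $N\ge3$. The following statements hold in both settings.*

1. *If every $\ell(y,\cdot)$ is convex, nonnegative and 1-Lipschitz, with $\ell(y,0)\le1$, then $\mathrm{Reg}\le C\Lambda\Gamma$.*
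2. *For the absolute loss with $Y=[-1,1]$, and for the hinge loss $\max\{0,1-yu\}$ with $Y=\{-1,1\}$, we have $\mathrm{Reg}\ge\Gamma/C$ whenever $U\ge33$.*
3. *For the entropic loss with the logistic transfer function and $Y=[0,1]$, we have $\mathrm{Reg}\ge\Gamma/(C\sqrt{\ln(eT)})$ whenever $U\ge33\ln(eT)$.*

*All three losses satisfy the assumptions of part 1.*

*Proof.* Changing $U$ by a constant factor changes $\Gamma$ by at most a constant factor, so it suffices to estimate $\rho$.

For part 1, fix a test and put $G=\ell(y,u)-\bar\ell(\tau)$. Jensen's inequality gives $G\le\beta|v|$. Convexity and nonnegativity give $\bar\ell(\tau)\ge(1-\beta)\ell(y,u)$, that is, $G\le\beta\ell(y,u)$.

The choice $m=0$ shows that $\rho\le T$. The choice $m=1$, with $G\le\beta|v|$, shows that $\rho\le U\sqrt T$. Now let $r=N^{1/4}\sqrt{UT}$, assume $r\le T$, and take $m=1-r/T$. Since $\kappa(\tau)\ge2\beta^2|v|/(U\sqrt N)$,

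$$G-r\kappa(\tau)\le\beta\sqrt{|v|\,\ell(y,u)}-\frac{2T}r\beta^2|v|\le\frac r{8T}\,\ell(y,u).$$

By convexity, $\ell(y,mu)\le(1-r/T)\ell(y,u)+r/T$. Adding the two inequalities gives (4). Hence $\rho\le\Gamma$.

For parts 2 and 3, choose the outcome $y$ whose loss $f(u)$ is $|1+u|$, $\max\{0,1+u\}$ or $\ln(1+e^u)$, respectively. Let

$$s=\max\{s_0,\ U/(3\sqrt N)\},$$

where $s_0=1$ for the first two losses and $s_0=\ln(eT)$ for the third. Assume $U\ge3s_0$, so that $3s\le U$. The function $f$ lies above a line of slope one and is within $\varepsilon$ of it on $[s,3s]$. Here $\varepsilon=0$ for the first two losses and $\varepsilon=1/(eT)$ for the third.

Suppose that (4) holds. In all three cases $1/(1+e)$ is a subgradient of $f$ at $-1$. So the test $(y,-1,0,0)$ gives $1-m\le4r/T$. Let $z=\min\{s,U\sqrt{s/T}\}$. The test $(y,2s,-s,z/s)$ has price at most $10z^2/U^2\le10s/T$, and therefore

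$$z-\varepsilon-2s(1-m)\le10rs/T+r/T.$$

Thus $z-\varepsilon\le19rs/T$. As $\varepsilon\le z/2$, we get $\rho\ge\frac1{38}\min\{T,U\sqrt{T/s}\}\ge\Gamma/(38\sqrt{s_0})$. ∎

For the absolute loss, an unrestricted master can clip the predictions of a net of weight vectors to $[-1,1]$ and combine them by exponential weights. This gives regret $O(\sqrt{NT\ln(UT)})$. The rate $N^{1/4}\sqrt{UT}$ is the geometric mean of $\sqrt{NT}$ and the rate of GD.

For logistic regression in a fixed dimension, part 1 shows that the lower bound $\sqrt{UT}$ of [13] is tight up to $\ln T$. Part 3 supplies the dependence on $N$. Unrestricted masters achieve $O(N\ln(UT))$ [10].

### 3.2. Square Loss Bounds

Here $\ell(y,u)=(u-y)^2$, $Y=[-1,1]$, and the setting is Euclidean. A Bayesian version of the construction in Theorem 4 recovers the logarithmic factor as well. The *risk* of $w$ under a distribution is its expected loss. Its *excess risk* is its risk minus the least risk in the ball of radius $U$.

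**Lemma 6.** *Let $U\ge1$ and $1\le k\le N-1$. There is a random distribution on examples with the following property. For every $n\ge0$, every vector in $\mathbb R^N$ computed from $n$ independent examples has expected excess risk at least*

$$\frac1{8000}\cdot\frac{kU^2}{k^2U^2+n}.$$

*Proof.* In Appendix B. ∎

**Theorem 7.** *For the square loss with $Y=[-1,1]$ in the Euclidean setting, and all $N\ge3$, $U\ge1$ and $T\ge1$,*

$$\mathrm{Reg}(N,U,T)\asymp\min\Big\{T,\ NU^2\ln\Big(1+\frac{\sqrt T}{NU}\Big)\Big\}.$$

*Proof.* Summing Lemma 6 over $n<T$ gives $8000\,\mathrm{Reg}\ge kU^2\ln(1+T/(k^2U^2))$. Take $k=\min\{N-1,\lceil\sqrt T/U\rceil\}$. The right-hand side is at least $T\ln2$ if $\sqrt T\le U$. It is at least $U\sqrt T\ln(5/4)$ if $U<\sqrt T\le(N-1)U$. Otherwise it is at least $(N-1)U^2\ln(1+\sqrt T/(NU))$. This proves the lower bound.

The zero vector has total loss at most $T$. So the zero master has regret at most $T$, and GD has regret at most $2U\sqrt T+U^2$ ([8]; see [7, Eq. (13)]). This settles the case $T\le N^2U^2$.

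For larger $T$ we use the Online Newton Step [12] on the ball of radius $U$, started at $0$. Let $g_t$ be the gradient of the loss at $\hat w_t$, and put $\gamma=1/(8U^2)$ and $B_t=NI+\gamma\sum_{s\le t}g_sg_s^\top$. The algorithm projects $\hat w_t-B_t^{-1}g_t$ onto the ball in the norm defined by $B_t$. The standard analysis gives, for $d_t=g_t\cdot(\hat w_t-w)$,

$$\sum_t\Big(d_t-\frac\gamma2d_t^2\Big)\le\frac{NU^2}2+\frac N{2\gamma}\ln\Big(1+\frac\gamma{N^2}\sum_t\|g_t\|_2^2\Big).$$

Since $|\hat w_t\cdot x_t-y_t|\le2U$, the left-hand side is at least the regret $R$ against the best $w$. We may assume $R\ge0$. We have $\sum_t\|g_t\|_2^2\le4(T+R)$, and so

$$R\le\frac{NU^2}2+4NU^2\ln\Big(1+\frac T{2N^2U^2}\Big)+\frac{2R}N.$$

As $N\ge3$, solving for $R$ completes the proof. ∎

The nonlinear master of Vovk [22] and of Azoury and Warmuth [3] has regret at most $N+N\ln(1+U^2T/N^2)$. For large $T$, linearity therefore costs a factor of order $U^2$. Among linear masters, GD is optimal up to a constant throughout $U^2\le T\le N^2U^2$.

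Theorem 7 also shows that the factor $\ln T$ in Theorem 4 cannot be removed. Indeed, for the square loss $\ell(y,u)-\bar\ell(\tau)\le\beta^2(u-y)^2$, so $\rho\le4NU^2$ for every $T$.

## 4. NONLINEAR REGRESSION

With a transfer function, $\ell$ need not be convex. In this section we assume only that every $\ell(y,\cdot)$ is nonnegative and continuous. The setting is Euclidean. We ask for which $a,b>0$ and real $c$ a linear master can guarantee

$$L^T(A)\le aL^T(w)+b\|w\|_2^2+cT\quad\text{for all }w,\tag{9}$$

whatever the values of $N$ and $T$. The GD bounds in Theorems 7 and 8 of [7] have this form with $c=0$.

The greatest convex minorant of $\ell(y,\cdot)$ is $\check\ell(y,v)=\inf_\xi\mathbb E\,\ell(y,v+\xi)$, where $\xi$ ranges over finitely supported random variables of mean zero. Define

$$M(y,u)=\min_v\big(a\check\ell(y,v)+b(v-u)^2\big),$$

$$c_m=\sup_{y\in Y,\ u\in\mathbb R}\big(\ell(y,mu)-M(y,u)\big),\qquad c^*=\inf_{m\in\mathbb R}c_m.$$

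The *Shrunk Implicit Gradient* master (SIG) starts at $w_1=0$ and uses

$$\hat w_t=mw_t,\qquad w_{t+1}=\arg\min_w\big(a\check\ell(y_t,w\cdot x_t)+b\|w-w_t\|_2^2\big).\tag{10}$$

For a convex loss and $m=1$, this is the implicit form of GD [15, 17].

**Theorem 8.** *Let every $\ell(y,\cdot)$ be nonnegative and continuous, and let $a,b>0$.*

1. *SIG with parameter $m$ satisfies (9) with $c=c_m$, for all $N$ and $T$.*
2. *For every $c<c^*$ there is a number $J$ with the following property. For all $T$, all $N\ge T+J$ and every linear master $A$, some trial sequence and some $w$ satisfy*
$$L^T(A)\ge aL^T(w)+b\|w\|_2^2+cT-J.$$

*Proof.* As $\|x_t\|_2\le1$, the minimum in (10) is at least $M(y_t,w_t\cdot x_t)$. By strong convexity, for every $w$,

$$M(y_t,w_t\cdot x_t)\le a\ell(y_t,w\cdot x_t)+b\|w-w_t\|_2^2-b\|w-w_{t+1}\|_2^2.$$

The master's loss exceeds the left-hand side by at most $c_m$. Summing over trials proves part 1.

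For part 2, fix $c<c'<c^*$. For each real $m$ there are $y,u,v,\xi$ with

$$\ell(y,mu)>a\,\mathbb E\,\ell(y,v+\xi)+b(v-u)^2+c'.\tag{11}$$

We claim that $(y,v,\xi)$ can be taken from a finite list, with $u$ bounded independently of $m$.

First, there are $y$ and $z$ with $\ell(y,z)>M(y,0)+c'$. This is clear if some $\ell(y,\cdot)$ is unbounded. Otherwise every $M(y,\cdot)$ is constant, and it follows from $c_1>c'$. Fix $v$ and $\xi$ such that $\ell(y,z)>a\,\mathbb E\,\ell(y,v+\xi)+bv^2+c'$. Then $u=z/m$ satisfies (11) for all large $|m|$. The remaining $m$ form a compact interval, and each choice in (11) works on an open set of $m$. This proves the claim.

Let $B>0$ bound $|u|$, $|v|$ and $|\xi|$ in all these choices. Take a small $\delta>0$ and a large integer $k$, and put $\lambda=\sqrt{1-2\delta^2}$. We use one offset coordinate, a group of $k$ coordinates for each entry of the list, and $T+1$ further coordinates.

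In trial $t$, write the master's offset weight as $mB/\delta$. Choose $y_t,u_t,v_t,\xi_t$ satisfying (11) for this $m$. Let $g$ be the part of $\hat w_t$ in the group of the chosen entry, and let $j$ minimize $|g_j|$. Let $z_t$ be the projection of the basis vector $e_j$ onto $g^\perp$, so that $\|z_t-e_j\|_2^2\le1/k$. In the last $T+1$ coordinates choose a unit vector $f_t$ orthogonal to $\hat w_t$ and to $f_1,\dots,f_{t-1}$. The instance is

$$x_t=(\delta u_t/B)\,e_0+\delta z_t+\lambda f_t,$$

where $e_0$ is the offset direction. Then $\|x_t\|_2\le1$ and $\hat w_t\cdot x_t=mu_t$.

Once the sequence is fixed, draw a random vector $w$ as follows. Its offset weight is $B/\delta$. In the group of an entry $(y,v,\xi)$, its coordinates are independent copies of $\xi/\delta$. Its remaining part is $\sum_t(v_t-u_t)f_t/\lambda$.

Then $w\cdot x_t$ is $v_t$, plus a copy of $\xi_t$, plus an error. The error has absolute value at most $B$ and mean square at most $B^2/k$. The finitely many losses in use are uniformly continuous on $[-3B,3B]$. By (11), we can therefore fix $\delta$ and $k$, independently of $T$ and of the master, so that in every trial

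$$a\,\mathbb E\,\ell(y_t,w\cdot x_t)+b(v_t-u_t)^2/\lambda^2\le\ell(y_t,\hat w_t\cdot x_t)-c.$$

The offset and the groups use a number of coordinates that does not depend on $T$. Their contribution to $b\|w\|_2^2$ is also bounded independently of $T$. Summing over trials gives part 2 in expectation, and hence for some $w$. ∎

Theorem 8 is an analogue, for linear masters, of Vovk's exact description of the bounds attainable with expert advice [21]. The use of directions orthogonal to the master's weights is familiar from [2]. The groups of coordinates are what produce the convex minorant. This part of the argument needs the environment to know $\hat w_t$, and it does not apply to weights that are randomized and hidden.

As an example, take the square loss with $Y=[-1,1]$ and $a=1$. Then $M(y,u)=h(u-y)^2$ with $h=b/(1+b)$, and

$$(hu-y)^2-h(u-y)^2=(1-h)y^2-h(1-h)u^2.$$

So $c_h=1/(1+b)$, and $u=0$ shows that $c^*$ has the same value. In contrast, $c_1=\infty$.

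Recall the Hellinger loss $H(y,q)=(\sqrt y-\sqrt q)^2+(\sqrt{1-y}-\sqrt{1-q})^2$ and the logistic function $\phi(u)=1/(1+e^{-u})$.

**Corollary 9.** *For all $a,b>0$, the loss $H(y,\phi(u))$ with $Y=[0,1]$ has $c^*=2-\sqrt2$. For $1<p<2$, the loss $|u-y|^p$ with $Y=[-1,1]$ has $c^*>0$. For neither loss can linear masters satisfy (9) with $c=0$ for all $N$ and $T$.*

*Proof.* Each $H(y,\phi(\cdot))$ is bounded and has infimum zero, so $M=0$. Taking $u=0$ gives $c_m\ge\sup_yH(y,1/2)=2-\sqrt2$, with equality at $m=0$. For the second loss, $u=0$ gives $c_m\ge|y|^p-by^2$, which is positive for small $y\ne0$. ∎

The GD bounds stated in [7] for these two losses therefore do not hold. The proof of Theorem 7 there uses $|z|^{2p-2}\le|z|^p$, which fails for $0<|z|<1$. Lemma 11 there asserts that $H(y,\phi(\cdot))$ is convex. However, the second derivative of $H(0,\phi(u))$ is $\phi\sqrt{1-\phi}\,(1-3\phi/2)$, which is negative for $u>\ln2$.

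A Hellinger bound survives if the factor $a$ may grow with $N$ or $U$.

**Theorem 10.** *Fix $N\ge1$ and $U\ge1$, and let $\ell(y,u)=H(y,\phi(u))$. The infimum of the $a$ for which linear masters can guarantee $L^T(A)\le a\min_{\|w\|_2\le U}L^T(w)+o(T)$ has order $\min\{N,U\}$.*

*Proof.* The entropic loss is at least $H$. For $|u|\le U$ it is at most $(U+3)H$, because the divergence is at most $(2+\ln V)H$ when the likelihood ratio is at most $V$ [23, Lemma 4]. So GD run on the entropic loss achieves $a=U+3$.

To achieve $a=N+1$, run exponential weights on a $(1/T)$-net of the ball, and let $\hat w_t$ be a centerpoint of the current distribution. Every closed halfspace containing $\hat w_t$ then has mass at least $1/(N+1)$. As $\ell(y,\cdot)$ is quasiconvex, the loss is at least the master's on one such halfspace. So the master's loss is at most $N+1$ times the weighted average loss.

For the lower bound, let $k=\min\{N,\lfloor U\rfloor\}$. Take unit vectors $z_0,\dots,z_k$ with pairwise inner products $-1/k$. They sum to zero, so in each trial the environment can play some $z_j$ with $\hat w_t\cdot z_j\le0$, together with the outcome $\phi(U/k)$. The master loses at least $H(\phi(1),1/2)$ per trial. The vector $-Uz_j$ has zero loss except when $z_j$ is played. For the least used $j$, its total loss is at most $2T/(k+1)$. ∎

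## 5. EXTENSIONS

One motivation given in [7] for the on-line game is that masters can be converted into statistical estimators. We show that, for every convex loss, this conversion is optimal to the accuracy of Theorem 4.

We work in the Euclidean setting. Let $\mathcal E(N,U,n)$ be the minimax expected excess risk of estimators that see $n$ independent examples and return a vector of norm at most $U$. The supremum is over all distributions under which the losses of such vectors are integrable.

**Theorem 11.** *For every convex loss and all $N\ge3$, $U>0$ and $n\ge1$,*

$$2^{-13}\rho(N,U/11,n)\ \le\ n\,\mathcal E(N,U,n)\ \le\ C\ln(en)\,\rho(N,2U,n).$$

*Proof.* For the upper bound, average the weight vectors of the master in Theorem 4.

We prove the lower bound at radius $11U$. Let $0<r<\rho(N,U,n)$, and take the tests of Lemma 3 with $T=n$. Put

$$\bar\kappa=\sum_i\pi_i\kappa(\tau_i),\qquad\lambda=2^{-9},\qquad q=\frac\lambda{4(1+n\bar\kappa)},\qquad k_i=1+\Big\lfloor\frac{nq\pi_i\beta_i^2}\lambda\Big\rfloor.$$

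Then $\sum_i(k_i-1)(v_i^2/U^2+1/N)<1/4$. As after (8), it follows that $k_1+k_2\le N-1$ and $\sum_ik_iv_i^2\le9U^2$.

Reserve one offset coordinate and $k_i$ coordinates of type $i$. Give each coordinate $j$ of either type an independent fair sign $\sigma_j$. With probability $1-q$ the example is $(0,y_1)$. With probability $q\pi_i/k_i$ it uses a given coordinate $j$ of type $i$. It is then

$$x=\tfrac12(u_i/U,\ \epsilon e_j),\qquad y=y_i,$$

where $\epsilon$ is a random sign with mean $\beta_i\sigma_j$.

The risk $F_\sigma(w)$ is affine in $\sigma$, and we use the same formula for $\sigma_j\in[-1,1]$. For a set $S$ of coordinates, let $\Phi(S)$ be the least risk in the ball when $|\sigma_j|=1$ on $S$ and $\sigma_j=0$ elsewhere. By symmetry it does not depend on the signs. Let $\Phi^*$ be its value for the full set, which is the optimal risk under each of our distributions.

Let $F^0(w)$ be the risk after all weights of $w$ except the offset are set to zero. The vector with offset weight $2U$ and weights $2\sigma_jv_i$ lies in the ball. Comparing with this vector and using (6), we get, for every $w$,

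$$F^0(w)-\Phi^*\ge qr(\bar\kappa+1/n)=\frac{\lambda r}{4n}.\tag{12}$$

Let $\sigma$ be the indicator of $S$, and let $w$ attain $\Phi(S)$. By Jensen's inequality we may assume that $w$ vanishes outside $S$ and the offset. The risk of $w$ is then unchanged when all $\sigma_j$ are set to one. Hence $\Phi(S)\ge\Phi^*$.

Call $S$ *small* if it contains at most a quarter of the coordinates of each type. With the offset fixed, we can write

$$\Phi(S)=F^0(w)-\sum_{j\in S}G_j(w_j),$$

where $G_j$ is concave, vanishes at zero, and depends only on the type of $j$. If $S$ is small, replace each weight $w_j$, $j\in S$, by four weights $w_j/2$ on coordinates of the same type, using disjoint quadruples. This preserves the norm, and $4G_j(w_j/2)\ge2G_j(w_j)$. Evaluating the new vector with all $\sigma_j=1$ gives $\Phi^*\le2\Phi(S)-F^0(w)$. By (12), every small $S$ satisfies

$$\Phi(S)-\Phi^*\ge\frac{\lambda r}{8n}.$$

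Let $s_j$ be the conditional mean of $\sigma_j$ given the sample. A sign with mean $\pm\beta_i$ has divergence at most $\beta_i^2$ from a fair sign. So the sample carries at most $nq\pi_i\beta_i^2/k_i\le\lambda$ nats of information about $\sigma_j$. Pinsker's inequality gives $\mathbb Es_j^2\le2\lambda$, and thus $\mathbb E|s_j|\le1/16$.

Form $S$ by including each $j$ with probability $|s_j|$. Since the risk is affine in $\sigma$, the estimator's conditional expected risk given the sample is at least the conditional mean of $\Phi(S)$. By Markov's inequality, $S$ is small with probability at least $1/2$. The expected excess risk is therefore at least $\lambda r/(16n)=2^{-13}r/n$. ∎

For the absolute and hinge losses of Corollary 5 and $U\ge33$, the statistical rate is thus $\min\{1,\ U/\sqrt n,\ N^{1/4}\sqrt{U/n}\}$ up to a factor $O(\ln(en))$. For the square loss no logarithm is lost.

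**Corollary 12.** *For the square loss with $Y=[-1,1]$, $N\ge3$ and $U\ge1$,*

$$\mathcal E(N,U,n)\asymp\min\Big\{1,\ \frac U{\sqrt n},\ \frac{NU^2}n\Big\}.$$

*The lower bound also holds for estimators that may return any vector in $\mathbb R^N$.*

*Proof.* The lower bound is Lemma 6 with $k=\min\{N-1,\lceil\sqrt n/U\rceil\}$. The first upper bound is achieved by the zero vector. For $n\ge U^2$, the second is achieved by averaging the iterates of GD projected onto the ball.

For the third, Koren and Levy [16, Theorem 1] show that regularized empirical risk minimization has expected excess risk $O((N\beta+N/\alpha+B)/n)$. Here the loss is $\beta$-smooth and $\alpha$-exp-concave, and the regularizer is 1-strongly convex and bounded by $B$. In our case $\beta=2$, $\alpha=1/(8U^2)$ and $B=U^2/2$. ∎

Shamir [19] proved the lower bound with $N+U^2$ in place of $NU^2$, and conjectured that constrained least squares attains it. Vaškevičius and Zhivotovskiy [20] refuted the conjecture by showing that this particular estimator can have excess risk of order $N^{3/2}/n$ when $U\asymp\sqrt N$. Corollary 12 shows that no linear estimator attains Shamir's bound. For $U\asymp\sqrt N$ and $n\ge N^3$, the optimal rate is $N^2/n$.

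## APPENDIX A: PROOF OF LEMMA 1

Let $X$ denote the variable minus $u$. By reflection we may assume $\Delta\ge0$. Put $h=\mathbb E_\nu\max\{-X,0\}$.

If $\Delta\ge h$, take $\beta=1$ and $v=\Delta$. The inequality for $\bar\ell(\tau)$ is then Jensen's inequality.

If $\Delta<h$, take $v=h$ and $\beta=\Delta/h$. The conditional means of $X$ under $\nu$, given $X<0$ and given $X\ge0$, are

$$x_-=-\frac h{\nu(X<0)}\le-h,\qquad x_+=\frac{h+\Delta}{\nu(X\ge0)}\ge h.$$

In particular $u\pm h\in[-U,U]$. Let $f=\ell(y,u+\cdot)$, and let $g$ be the affine function that agrees with $f$ at $\pm h$. By convexity $g\le f$ outside $(-h,h)$. Therefore

$$\bar\ell(\tau)=g(\Delta)\le\nu(X<0)f(x_-)+\nu(X\ge0)f(x_+)\le\mathbb E_\nu f(X).$$

It remains to bound $\beta$. Let $W=\int|X|\,|\nu-\mu|$. Since $\Delta\le W$, in both cases $\beta\le W/\max\{h,W\}$. Moreover,

$$\mathbb E_\nu|X|=2h+\Delta\le2h+W,\qquad\mathbb E_\mu|X|=2\,\mathbb E_\mu\max\{-X,0\}\le2h+2W.$$

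By Borell's lemma [5], every log-concave random variable satisfies $(\mathbb EX^2)^{1/2}\le C_1\mathbb E|X|$. We also have $\int(\sqrt\nu-\sqrt\mu)^2\le D(\nu\|\mu)$. Writing $|\nu-\mu|=|\sqrt\nu-\sqrt\mu|(\sqrt\nu+\sqrt\mu)$ and using the Cauchy–Schwarz inequality, we obtain

$$W\le\sqrt{D(\nu\|\mu)}\,\Big((\mathbb E_\nu X^2)^{1/2}+(\mathbb E_\mu X^2)^{1/2}\Big)\le7C_1\sqrt{D(\nu\|\mu)}\,\max\{h,W\}.$$

The lemma follows with $C_0=49C_1^2$. ∎

## APPENDIX B: PROOF OF LEMMA 6

Let $p=1/(2U^2)$ and $h=1/(2\sqrt k)$. Draw $\theta_1,\dots,\theta_k$ independently from the density $h^{-1}\cos^2(\pi\theta/(2h))$ on $[-h,h]$. With probability $1-p$ the example is

$$x=(1/U,\ 0),\qquad y=1/2.$$

With probability $p$ it is

$$x=\tfrac12(1,\ \epsilon e_j),\qquad y=0,$$

where $j$ is uniform on $\{1,\dots,k\}$ and $\epsilon$ is a sign with mean $\theta_j$.

Write the first $k+1$ weights as $U(z,z')$, with $z\in\mathbb R$ and $z'\in\mathbb R^k$. The risk is

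$$(1-p)\Big(z-\frac12\Big)^2+\frac{1-\|\theta\|_2^2/k}8\,z^2+\frac{\|z'+z\theta\|_2^2}{8k}.$$

Since $p\le1/2$, the sum of the first two terms is minimized at some $z^*\in[2/5,1/2]$. The risk is minimized by $Uz^*(1,-\theta)$, which has norm at most $U$. So the excess risk is at least

$$\frac{(z-z^*)^2}2+\frac{\|z'+z\theta\|_2^2}{8k}.$$

Condition on the sample, and let $V\le1/4$ be the average posterior variance of the $\theta_j$. If $z<1/5$, the first term is at least $1/50$. If $z\ge1/5$, the second term has conditional mean at least $V/200$. The expected excess risk is therefore at least $\mathbb EV/200$.

The van Trees inequality [11] bounds the expected posterior variance from below by the reciprocal of the sum of two terms: the Fisher information of the prior and the expected Fisher information of the sample. For $\theta_j$, the first is $\pi^2/h^2\le40k$. The second is at most $np/(k(1-h^2))\le n/(kU^2)$. Hence

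$$\mathbb EV\ge\frac1{40k+n/(kU^2)}\ge\frac{kU^2}{40\,(k^2U^2+n)}.\qquad∎$$
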